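# Multi-armed Bandits with Compensation under a Common Trend

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with compensation, a controller pays each myopic player the difference between the largest empirical mean and the empirical mean of the arm it wants pulled. We ask what happens when the same time-dependent shift, of bounded variation, is added to all arms. Such a trend changes no gap $\Delta_i$, and with unlimited payments the usual regret guarantees remain attainable. With limited payments they do not. If the trend can fall by $D$ and the compensation is $o(T)$, the optimal regret under unit Gaussian noise is
$$(1+o(1))\sum_{i\ge2}\frac{2}{\Delta_i}\,e^{(D/\Delta_i-1)^+}\log T .$$
One policy attains this without knowing $D$, and its compensation exceeds $\log T$ only by an arbitrarily slowly growing factor. In the worst case over the gaps, with $N$ arms and variation $V$, the optimal sum of regret and compensation is $\Theta((NVT^2\log T)^{1/3})$, and regret $O(\sqrt T)$ requires compensation $\Omega(T)$.

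## 1 Introduction

In a multi-armed bandit, a controller repeatedly chooses among $N$ arms with unknown means and is judged by its regret against the best arm. Wang and Huang (2018) study a version in which the arms are pulled by short-term players. A player prefers the arm with the largest empirical mean and takes another only if paid the difference. An online shop is the standard example: customers see each product's average rating, and the shop steers them with discounts. For stationary rewards, Wang and Huang show that regret and compensation can both be $O(\log T)$.

They also point out that the two costs have different sources. Regret depends on the true means, while compensation depends on past averages. This suggests a question. The regret of a sequence of pulls is unchanged when a time-dependent shift is added to all arms, as when a whole product category ages or reviewers become stricter. *Is such a shift also harmless to a controller who has to pay?*

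Consider two arms with means $0.9$ and $0.8$. The controller tries the second arm $n$ times and settles on the first. Then both means fall by $0.5$. The rating of the first arm approaches $0.4$, while the neglected arm still shows $0.8$. The controller knows which arm is better, yet it must either pay about $0.4$ in every slot or *dilute* the old rating with new pulls. Here dilution multiplies the count $n$ by $5$.

A gradual fall is much worse, because the samples used for dilution become stale in turn. The factor is then $e^4\approx55$, and we show that no policy with sublinear compensation does better.

### 1.1 Related works

Paying myopic agents to explore was studied in a Bayesian model by Frazier et al. (2014). We use the non-Bayesian payment rule of Wang and Huang (2018). Liu et al. (2020) extend their logarithmic bounds to feedback that is biased by the payment itself.

The closest work is that of Chakraborty and Chen (2024) on compensation in non-stationary bandits. They compute payments from discounted, windowed or per-batch averages, so their players forget along with the algorithm. One of their upper bounds has the same order as our Corollary 2, for a different reason: their best arm may change, and regret alone is already of order $T^{2/3}$ (Besbes et al., 2014). Our players keep the lifetime averages of the original model, the best arm never changes, and regret alone is $O(\sqrt{NT})$.

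Without payments, common shifts are well studied, both for regret (Wei and Luo, 2018; Zimmert and Seldin, 2021) and for best arm identification (Srisawad et al., 2024; Zierahn et al., 2026). It is known that they confound empirical means under adaptive sampling (e.g., Qin and Russo, 2022). The usual remedy is a better estimator, but our controller cannot change the players' estimator. Dekel et al. (2014) use a common shift to prove a $T^{2/3}$ lower bound, up to logarithms, for switching costs. Their shift hides information, whereas our lower bounds hold even if the shift is observed.

We borrow the changes of measure of Lai and Robbins (1985) and Auer et al. (2002). Oversampling a provisional leader to reach the Lai–Robbins constant is an idea of Jin et al. (2021). Keeping the rivals' empirical means below that of a target arm is also the aim of the attacks of Jun et al. (2018). They alter rewards, while we can only pull arms.

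### 1.2 Our contributions

1. We determine the optimal regret constant under a common trend and sublinear compensation (Theorems 1 and 3). Rises cost nothing, and neither do falls smaller than the gap. Larger falls cost a factor exponential in $D/\Delta_i$.
2. We show that worst-case regret $R$ requires compensation of order $NVT^2\log T/R^2$ (Theorem 2).
3. We give a policy matching this bound, including the logarithm, up to the point where regret and compensation are equal (Theorem 4). This determines the minimax total cost.

## 2 Model and notations

There are $N\ge2$ arms and a known horizon $T$. Let $a(t)$ be the arm pulled in slot $t$. If this is the $n$-th pull of arm $i$, the reward is
$$X(t)=\mu_i+w_t+\xi_{i,n},$$
where the $\xi_{i,n}$ are independent standard Gaussians. We use Gaussian noise, rather than rewards in $[0,1]$, so that a shift does not change the information in a sample.

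The *trend* $w$ is an unknown deterministic sequence with $w_1=0$. For $0\le D\le V$, let $\mathcal W(V,D)$ be the set of trends with
$$\sum_{t<T}|w_{t+1}-w_t|\le V\qquad\text{and}\qquad \max_{s\le t}(w_s-w_t)\le D .$$
Write $\mathcal W(V)=\mathcal W(V,V)$ and $\bar w(t)=\frac1t\sum_{s\le t}w_s$.

Let $N_i(t)$ and $\hat\mu_i(t)$ be the number of pulls and the empirical mean of arm $i$ after slot $t$. Then
$$\hat\mu_i(t)=\mu_i+b_i(t)+\bar\xi_{i,N_i(t)},\tag{1}$$
where $b_i(t)$ is the average of $w$ over those pulls and $\bar\xi_{i,n}=\frac1n\sum_{k\le n}\xi_{i,k}$.

The first $N$ slots pull each arm once, free of charge. After that the controller chooses $a(t)$, possibly at random, and pays
$$c(t)=\max_j\hat\mu_j(t-1)-\hat\mu_{a(t)}(t-1).$$
With $\Delta_i=\max_j\mu_j-\mu_i$, the regret and compensation are
$$Reg(T)=\mathbb E\sum_{t\le T}\Delta_{a(t)},\qquad Com(T)=\mathbb E\sum_{t\le T}c(t).$$
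When $\mu$ is fixed and has a unique best arm, we call it arm 1 and define
$$\Gamma(\mu,D)=\sum_{i\ge2}\frac2{\Delta_i}\exp\Big(\big(D/\Delta_i-1\big)^+\Big).$$
Thus $\Gamma(\mu,0)$ is the Lai–Robbins constant.

Limits are taken as $T\to\infty$ with $N,V,D$ fixed, and with $\mu$ fixed in Theorems 1 and 3. The main text gives proof sketches. Complete proofs are in the supplementary material.

## 3 Lower bounds

### 3.1 Fixed gaps

**Theorem 1.** *Fix $\mu$ with a unique best arm, $D\ge0$ and $\varepsilon>0$. There is a nonincreasing step function $f:[0,1]\to[-D,0]$, vanishing near $0$, for which the following holds under the trend $w_t=f(t/T)$. Suppose a policy has $Reg(T)=o(T^\alpha)$ for every $\alpha>0$ and every mean vector with a unique best arm. If $Com(T)=o(T)$ at $\mu$, then at $\mu$*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge(1-\varepsilon)\,\Gamma(\mu,D).$$

The policy may know $f$ in advance.

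**Proof Sketch:** The trend stays flat until arm $i$ has about $2\log T/\Delta_i^2$ samples. It then falls in small steps, each lasting long enough for the rating of arm 1 to catch up. The first $\Delta_i$ of the fall uses up the lead of arm 1. After that, the rating of arm $i$ must follow the trend down, or the payments are linear. New samples of arm $i$ lie only about $\Delta_i$ below the required rating, so a step of size $d$ multiplies the required count by about $1+d/\Delta_i$. □

### 3.2 Worst-case gaps

**Theorem 2.** *Fix $V\in(0,1]$ and $\gamma\in(0,1/4)$. Suppose a policy has $Reg(T)\le R$ for all $\mu\in[0,1]^N$ and all nonincreasing $w\in\mathcal W(V)$. Let $B$ be its worst-case compensation on these instances.*

*(a) If $T^{1/2+\gamma}\le R\le T^{1-\gamma}$ and $T$ is large, then for an absolute constant $c_0>0$,*
$$B\ge c_0\,\gamma\,\frac{NVT^2\log T}{R^2}.$$

*(b) If $R=O(\sqrt T)$, then $B=\Omega(T)$.*

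Both parts hold even if the controller is told $w_t$ at the start of slot $t$.

**Proof Sketch:** Take a gap of order $R/T$. The bad arms receive a constant share of the first $m\asymp NT^2/R^2$ pulls, and then the trend drops. At any later time a slow decline may begin, during which the share of the bad arms is too expensive to reduce. The controller must therefore keep that share small at all times. But then the early samples inflate the bad arms' ratings, relative to the best arm, by about $Vm/t$ in slot $t$. Summing over $t$ gives $Vm\log T$. □

## 4 Upper bounds

### 4.1 The identify-then-dilute policy

Algorithm 1 finds the best arm and afterwards pulls the others only to lower their ratings. A sudden rise of the trend during these pulls could lift a bad arm to the top for a long time. The policy therefore makes them at random times.

> **Algorithm 1: Identify-then-dilute.**
>
> **Input:** an integer $r$. Set $L=\lceil\log T\rceil$, $\eta=1/r$, $\ell=r^3L$, $\theta=r^{-4}$ and $T_0=r^{12}L$.
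>
> 1. Pull the arms in round robin, $r$ times each. Let $p$ be the arm with the largest empirical mean. Set $\sigma_{ij}^2=1+1/r$ if $p\in\{i,j\}$, and $\sigma_{ij}^2=2$ otherwise.
> 2. Make all arms active. In round $k=1,2,\dots$, pull $p$ (if active) $r$ times and every other active arm once. Let $Z_i(k)$ be the sum, over rounds $1,\dots,k$, of the average reward of arm $i$ in the round. After the round, remove each $i$ for which some active $j$ has
> $$Z_j(k)-Z_i(k)>\sigma_{ij}\sqrt{2(1+2/r)kL}.$$
> Stop when one arm remains or $k=rL$. Let $i^*$ be a remaining arm.
> 3. Draw $U$ uniformly from $[0,1)$. Start an inspection in each slot $\lceil T_0e^{\theta(k+U)}\rceil$, $k=0,1,\dots$. Outside inspections, pull $i^*$.
> 4. *Inspection.* Pull $i^*$ for $\ell$ slots, and let $\tilde\mu$ be the average of these rewards. Then, for each $i\ne i^*$ in turn, pull $i$ as long as $\hat\mu_i>\tilde\mu-5\eta$, but at most $\ell$ times.

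**Theorem 3.** *Let $r=r(T)\to\infty$, with $r\le\log\log T$ for large $T$. For every $\mu$ with a unique best arm and all $0\le D\le V$, Algorithm 1 satisfies, uniformly over $w\in\mathcal W(V,D)$,*
$$Reg(T)\le(1+o(1))\,\Gamma(\mu,D)\log T,\qquad Com(T)=O(r^{14}\log T).$$

**Proof Sketch:** Steps 1 and 2 pull arm $i$ about $2\log T/\Delta_i^2$ times. Almost every later pull of arm $i$ occurs when the trend is nearly $\Delta_i$ or more below $b_i$. A potential argument shows that such pulls multiply the count by at most about $e^{(D/\Delta_i-1)^+}$.

A pull of arm 1 in a late slot is free unless a recent inspection coincided with a sharp move of the trend. An inspection starting in slot $s$ can spoil only $O(rs)$ slots, and one starts there with probability $O(r^4/s)$. Bounded variation leaves few such slots $s$. □

Theorems 1 and 3 together give the exact constant.

**Corollary 1.** *Consider the policies that, for every $\mu$ with a unique best arm and uniformly over $\mathcal W(V,D)$, have compensation $o(T)$ and regret $o(T^\alpha)$ for all $\alpha>0$. The least value of $\liminf_T\sup_w Reg(T)/\log T$ among them is $\Gamma(\mu,D)$. Algorithm 1 attains it for all $\mu,V,D$ at once.*

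Without inspections, the same policy has regret at most $(1+o(1))\Gamma(\mu,0)\log T$ on all of $\mathcal W(V)$, by Lemma 2 below. The exponential factor is therefore due entirely to the limit on payments.

### 4.2 The explore-then-repeat policy

When the gaps are tiny, dilution is too expensive. Algorithm 2 instead exposes all arms to nearly the same average trend by following a periodic schedule.

**Fact 1** (Audibert and Bubeck, 2009). *There is a bandit policy, INF, whose expected regret against the best fixed arm is at most an absolute constant times $\sqrt{Nm}$ on every fixed reward table in $[0,1]^{m\times N}$.*

> **Algorithm 2: Explore-then-repeat.**
>
> **Input:** an integer $m$. Set $n_0=\lceil\sqrt{m/N}\rceil$ and $P=m+Nn_0$.
>
> 1. Pull the arms in round robin, $n_0$ times each.
> 2. Run INF for $m$ slots with rewards $\mathbb I[X(t)>1/2]$.
> 3. For $t>P$, choose $a(t)=a(t-P)$.

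**Theorem 4.** *There are absolute constants $C,C'$ with the following property. Fix $V\in(0,1]$, let $T$ be large, and let $C\sqrt{NT}\le R\le(NVT^2\log T)^{1/3}$. With $m=\lceil C^2NT^2/R^2\rceil$, Algorithm 2 satisfies, for all $\mu\in[0,1]^N$ and $w\in\mathcal W(V)$,*
$$Reg(T)\le R,\qquad Com(T)\le C'\,\frac{NVT^2\log T}{R^2}.$$

**Proof Sketch:** Each period has regret $O(\sqrt{Nm})$. After $k$ periods, the trend averages $b_i$ differ by $O(V/k)$, however unequal the arms' shares are. The resulting payments sum to $O(Vm\log T)$. □

**Corollary 2.** *For fixed $N\ge2$, $V\in(0,1]$ and all large $T$, with absolute implied constants,*
$$\inf_{\text{policies}}\ \sup_{\mu\in[0,1]^N,\ w\in\mathcal W(V)}\big(Reg(T)+Com(T)\big)=\Theta\big((NVT^2\log T)^{1/3}\big).$$

This follows from Theorems 2(a) and 4 with $R=(NVT^2\log T)^{1/3}$ and $\gamma=1/10$.

## 5 Conclusion

A common trend of bounded variation does not make the best arm harder to find, but it makes it harder to keep that arm at the top of the ratings. We have determined this cost exactly for fixed gaps, and up to absolute constants in the worst case.

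Our results are asymptotic, and the powers of $r$ in Algorithm 1 are not tuned for practice. We have not determined whether Theorem 2(a) is tight for $R$ beyond the range of Theorem 4, or whether the same guarantees hold for an unknown horizon.

# Supplementary Material

Each lemma is proved after the theorem that uses it. Throughout, $T$ is sufficiently large. Unless stated otherwise, implied constants may depend on the fixed parameters, but not on $w$ or $T$.

## A Proof of Theorem 1

Take $\rho\in(0,1/4)$ and an integer $J\ge1$, both independent of $T$ and chosen at the end. Put $d=D/J$. Let $f=0$ on $[0,\rho^J]$, and $f=-jd$ on $(\rho^{J-j+1},\rho^{J-j}]$ for $1\le j\le J$. Stage $j$ ends in slot $t_j=\lfloor\rho^{J-j}T\rfloor$, for $0\le j\le J$. Fix an arm $i\ge2$.

**Step 1: pulls before the fall.** Put $g=\Delta_i+\rho$ and
$$n_*=\lfloor2(1-2\rho)\log T/g^2\rfloor,\qquad A=\{N_i(t_0)<n_*\}.$$
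Let $\Pr'$ be the law when $\mu_i$ is raised to $\mu_1+\rho$. The regret in that instance is at least $\rho(t_0-n_*)\Pr'[A]$, so $\Pr'[A]=o(T^{\rho-1})$.

The log-likelihood ratio of $\Pr$ to $\Pr'$ for the first $t_0$ slots is
$$\Lambda=\sum_{n\le N_i(t_0)}\big(g^2/2-g\xi_{i,n}\big).$$
On $A$ it is at most $(1-2\rho)\log T+g\max_{n\le n_*}|n\bar\xi_{i,n}|$. By Kolmogorov's inequality, the second term exceeds $\rho\log T$ with probability $o(1)$. Hence
$$\Pr[A]\le o(1)+T^{1-\rho}\Pr{}'[A]=o(1).$$
If $D\le\Delta_i$, this is all we need for arm $i$.

**Step 2: the rating must follow the trend.** Suppose $D>\Delta_i$. Take $\rho$ so small that $\delta:=\Delta_i+(3+4D)\rho<D$. By Step 1, Markov's inequality and the strong law of large numbers, the following hold with probability $1-o(1)$:

- $N_i(t_0)\ge n_*$;
- sub-optimal arms are pulled at most $\sqrt T$ times in total;
- the total payment is at most $\rho t_1/4$;
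- $|\bar\xi_{1,n}|\le\rho$ and $|\bar\xi_{i,n}|\le\rho$ for all $n\ge n_*$.

Work on this event and fix $1\le j\le J$. More than $t_j/4$ integers $s\in[t_j/2,t_j)$ have $a(s+1)=1$, so one of them has $c(s+1)\le\rho$. At that time arm 1 has at least $t_j/3$ samples, of which at most $t_{j-1}$ precede stage $j$. Thus
$$b_1(s)\le-jd+3Dt_{j-1}/t_j\le-jd+4D\rho .$$
Since $\hat\mu_i(s)\le\hat\mu_1(s)+\rho$, equation (1) gives $b_i(s)\le-jd+\delta$. The trend is nonincreasing, so $b_i$ is too, and $b_i(t_j)\le-jd+\delta$.

**Step 3: the counts grow geometrically.** Write $n_j=N_i(t_j)$ and $S_j=n_0+\dots+n_j$. A pull in stage $l\le j$ has trend $(j-l)d$ above $-jd$. Therefore
$$dS_{j-1}=n_j\big(b_i(t_j)+jd\big)\le\delta n_j ,$$
and so $S_j\ge(1+d/\delta)S_{j-1}$. Let $j_0=\lceil\delta/d\rceil\le J$. The counts are nondecreasing, so $S_{j_0-1}\ge j_0n_*$. It follows that
$$N_i(T)\ge\frac d\delta S_{J-1}\ge n_*\Big(1+\frac{D}{J\delta}\Big)^{J-j_0}.$$
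As $J\to\infty$, the last factor tends to $e^{D/\delta-1}$. Choose $\rho$ small and then $J$ large, for all arms simultaneously. Summing $\Delta_i\mathbb E N_i(T)$ over $i$ proves the theorem. □

## B Proof of Theorem 2

Put $L=\log T$, $\Delta=32R/T$ and $m=\lfloor N/(16\Delta^2)\rfloor$. In part (b), we may increase $R$ to $K\sqrt T$ for a constant $K\ge\sqrt N$. In both parts, $\Delta\to0$ and $N\le m\le T/2$. Every trend used below is zero in the first $m$ slots.

**The instance.** When all means are zero, some arm $j$ has $\mathbb E N_j(m)\le m/N$. Give this arm mean $\Delta$ and leave the others at zero. The KL divergence from the all-zero instance to this one, over the first $m$ slots, is at most $m\Delta^2/(2N)\le1/32$. By Pinsker's inequality, the new instance has $\mathbb E N_j(m)/m\le1/N+1/8\le5/8$.

We use these means from now on. Define
$$I_t=\mathbb I[a(t)\ne j],\qquad q(t)=\frac1t\sum_{\tau\le t}I_\tau,\qquad G(t)=\sum_{\tau\le t}\big(I_\tau-q(t)\big)w_\tau .$$
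The choice of $j$ and the regret guarantee give
$$\mathbb Eq(m)\ge3/8,\qquad \mathbb Eq(T)\le1/32.\tag{2}$$

**A bound on payments.** For $t\ge m$, let $y(t)$ be the average of all rewards from arms other than $j$. If $I_{t+1}=0$, then $c(t+1)\ge(y(t)-\hat\mu_j(t))^+$. Writing $\epsilon_\tau$ for the noise in slot $\tau$, we have
$$q(t)(1-q(t))\big(y(t)-\hat\mu_j(t)\big)=\frac1t\sum_{\tau\le t}(I_\tau-q(t))X(\tau)\ge\frac{G(t)}t-\Delta-\zeta_t,$$
where $t\zeta_t=|\sum_{\tau\le t}I_\tau\epsilon_\tau|+|\sum_{\tau\le t}\epsilon_\tau|$. Both sums are martingales with second moment at most $t$, so $\mathbb E\zeta_t\le2/\sqrt t$. Hence, for $m\le u\le T$,
$$\mathbb E\sum_{t=m}^{u-1}(1-I_{t+1})\frac{G(t)^+}{t}\le B+\Delta u+4\sqrt u.\tag{3}$$

Let $w^0$ be the trend equal to $0$ up to slot $m$ and to $-V/2$ afterwards. Under $w^0$, we have $G(t)=\frac{Vm}2(q(m)-q(t))$ for $t\ge m$, so
$$(1-I_{t+1})G(t)^+\ge\frac{Vm}2\big(q(m)-q(t)-I_{t+1}\big).\tag{4}$$

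**Part (b).** By (2), $\mathbb E\sum_tI_t\le T/32$, and $\mathbb Eq(t)\le1/16$ for $t\ge T/2$. Apply (3) under $w^0$ with $u=T$, keeping only the terms $t\ge T/2$ and using $1/t\ge1/T$. With (4), this gives
$$B+O(\sqrt T)\ge\frac{Vm}{2T}\Big(\frac5{16}\lfloor T/2\rfloor-\frac T{32}\Big).$$
Since $m=\Theta(T)$, we obtain $B=\Omega(T)$.

**Part (a).** We may assume $B\le VmL$, since otherwise the claim holds. Put $s_0=\lceil mL^4\rceil$ and $s_1=\lfloor mT^{\gamma/2}\rfloor$. The range of $R$ gives $\Delta\le32T^{-\gamma}$, $m=\Omega(T^{2\gamma})$ and $m=O(T^{1-2\gamma})$. Thus $s_0<s_1<T$ and $\Delta s_1+4\sqrt{s_1}=o(m)$.

**Lemma 1.** *Under $w^0$, $\mathbb Eq(s)\le1/16$ for all $s_0\le s\le s_1$.*

Apply (3) under $w^0$ with $u=s_1$, keeping only the terms $t\ge s_0$. Use (2), (4), Lemma 1 and the identity
$$\frac{I_{t+1}}t=\frac{q(t+1)}t+q(t+1)-q(t).$$
We obtain
$$B+o(m)\ge\frac{Vm}2\Big[\Big(\frac38-\frac1{16}-\frac1{16}\Big)\sum_{t=s_0}^{s_1-1}\frac1t-1\Big]=(1-o(1))\frac{\gamma VmL}{16}.$$
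Since $m\sim2^{-14}NT^2/R^2$, part (a) follows. □

### B.1 Proof of Lemma 1

Fix $s$ and put $v=V/(2L)$. Let $w$ agree with $w^0$ up to slot $s$, and set
$$w_{t+1}=\bar w(t)-v\qquad(t\ge s).$$
Then $w_{s+1}=-V/2+Vm/(2s)-v\le w_s$, and $\bar w(t+1)=\bar w(t)-v/(t+1)$. So $w$ is nonincreasing, and
$$w_T\ge-V/2-v\log(T/s)-v\ge-V.$$
Thus (2) and (3) apply to $w$. The law of $q(s)$ is the same under $w$ and $w^0$, so we work under $w$.

The update formula for a sample covariance gives, for $t\ge s$,
$$G(t+1)-G(t)=\frac t{t+1}\big(I_{t+1}-q(t)\big)\big(w_{t+1}-\bar w(t)\big)=-vt\big(q(t+1)-q(t)\big).\tag{5}$$
In particular, $G$ increases only when $I_{t+1}=0$, and then by at most $v$. Therefore
$$(G(t+1)^+)^2-(G(t)^+)^2\le2v(1-I_{t+1})G(t)^++v^2 .$$
Sum over $s\le t<u$, and use (3) and $|G(s)|\le Vm/2$:
$$\mathbb E(G(u)^+)^2\le V^2m^2/4+2vu\,(B+\Delta u+4\sqrt u)+v^2u .$$
Divide by $v^2u^2$ and use $B\le VmL$. By Jensen's inequality,
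$$\frac{\mathbb EG(u)^+}{vu}\le3L\sqrt{m/u}+\kappa,\qquad \kappa^2:=\frac{2\Delta+8/\sqrt m}{v}=O(LT^{-\gamma}).\tag{6}$$

Summation by parts in (5) gives
$$q(s)-q(T)=\frac{G(T)}{v(T-1)}-\frac{G(s)}{vs}+\sum_{t=s+1}^{T-1}\frac{G(t)}{vt(t-1)} .$$
We have $|G(s)|/(vs)\le Lm/s$. By (6), the expectation of the right side is at most $O(L\sqrt{m/s}+\kappa L)=O(1/L)$, uniformly in $s\ge s_0$. Hence $\mathbb Eq(s)\le1/32+o(1)$. □

## C Proof of Theorem 3

We first record two bounds, also used in Section D. Let $\Xi_n=\max_j\sup_{k\ge n}|\bar\xi_{j,k}|$. Sample means form a reverse martingale, so Doob's $L^2$ inequality gives
$$\mathbb E\Xi_n\le2\sqrt{N/n}.\tag{7}$$
If every arm has at least $n$ samples after slot $t$, then (1) gives
$$c(t+1)\le\Delta_{a(t+1)}+\max_{i,j}|b_i(t)-b_j(t)|+2\Xi_n.\tag{8}$$

**Lemma 2.** *Uniformly over $\mathcal W(V)$, we have $\Pr[i^*\ne1]=o(1/T)$, and the expected number of pulls of arm $i\ge2$ in steps 1 and 2 is at most $(1+o(1))\,2L/\Delta_i^2$.*

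**Lemma 3.** *Let $\delta>0$, and let $x_1,\dots,x_n$ satisfy $x_j-x_k\le D$ whenever $j\le k$. Write $\bar x_k$ for the average of the first $k$ terms. Call an index $k\ge2$ diluting if $x_k\le\bar x_{k-1}-\delta$. Let $u$ be the number of other indices, including index $1$. Then for every integer $k_0\ge1$,*
$$n\le e^{1/k_0}\,e^{(D/\delta-1)^+}(k_0+u).$$

**Inspections.** Steps 1 and 2 take at most $2r^2L<T_0$ slots. An inspection starting in slot $s$ lies in the window $[s,s+N\ell]$. Consecutive starts are at least $\theta T_0-1>N\ell$ apart, so these windows are disjoint.

Extend $w$ by a constant after slot $T$. Call $s$ *rough* if the variation of $w$ on $[s,s+N\ell]$ exceeds $\eta$. An inspection is rough if its starting slot is, and *smooth* otherwise. Each increment of $w$ lies in at most $N\ell$ windows, so at most $NVr\ell$ slots are rough. By disjointness, at most $Vr$ inspections are rough. Finally, for $s\ge T_0$,
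$$\Pr[\text{an inspection starts in slot }s]\le\frac1\theta\log\frac s{s-1}\le\frac2{\theta s}.\tag{9}$$

**The good event.** Let $\mathcal E$ be the event that $i^*=1$ and that, for each arm $j$, every block of at least $\ell$ consecutive terms of $\xi_{j,1},\dots,\xi_{j,T}$ has average in $[-\eta,\eta]$. By Lemma 2 and a union bound,
$$\Pr[\mathcal E^c]\le o(1/T)+2NT^2e^{-rL/2}=o(1/T).$$
On $\mathcal E$, every slot $t$ of a smooth inspection satisfies
$$\tilde\mu\ge\mu_1+w_t-2\eta.\tag{10}$$

**Regret.** Fix $i\ge2$ and put $\delta=\Delta_i-8\eta>0$. We apply Lemma 3, with $k_0=r$, to the values of $w$ at the successive pulls of arm $i$.

Work on $\mathcal E$. Suppose arm $i$ is pulled in slot $t$ of a smooth inspection, after $n$ earlier pulls, and that $\bar\xi_{i,n}\le\eta$. The condition $\hat\mu_i(t-1)>\tilde\mu-5\eta$, together with (1) and (10), gives $w_t\le b_i(t-1)-\delta$. So this pull is diluting. Every non-diluting pull is therefore of one of three kinds.

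1. It belongs to step 1 or 2. There are at most $\ell$ such pulls, and at most $(1+o(1))2L/\Delta_i^2$ in expectation.
2. It belongs to a rough inspection. There are at most $Vr\ell$ such pulls. By (9), their expected number is at most $\ell\cdot NVr\ell\cdot2/(\theta T_0)=O(L/r)$.
3. It follows $n$ earlier pulls with $\bar\xi_{i,n}>\eta$. There are at most $\ell$ such pulls on $\mathcal E$, and at most $\sum_{n\ge1}e^{-n\eta^2/2}\le2r^2$ in expectation.

The event $\mathcal E^c$ contributes $o(1)$ pulls in expectation. Lemma 3 now gives
$$\mathbb EN_i(T)\le(1+o(1))\,e^{(D/\Delta_i-1)^+}\frac{2L}{\Delta_i^2},$$
which proves the regret bound. It also gives the pathwise bound
$$N_i(T)=O(r\ell)\quad\text{on }\mathcal E.\tag{11}$$

**Smooth inspections do not raise ratings.** On $\mathcal E$, consider a completed nonempty run of pulls of arm $i\ge2$ in a smooth inspection. The rating of $i$ starts above the threshold $\tilde\mu-5\eta$. If it ends at or below the threshold, it has decreased. Otherwise the run has $\ell$ pulls. By (10), their average reward is at most $\tilde\mu-\Delta_i+3\eta<\tilde\mu-5\eta$, so again the rating has decreased.

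**Most slots are free.** Put $\rho=1/(Vr+1)$. We claim that, on $\mathcal E$, we have $c(t+1)=0$ whenever
$$t\ge r^2T_0,\qquad a(t+1)=1,\qquad\text{no rough inspection starts in }[\rho t/4,\,t].\tag{12}$$

Fix such a $t$. By (11), $|b_1(t)-\bar w(t)|\le V(t-N_1(t))/t\le\eta$, and $N_1(t)\ge\ell$. Hence
$$\hat\mu_1(t)\ge\mu_1+\bar w(t)-2\eta.\tag{13}$$

Next we find an earlier interval on which the trend is low. Apply Markov's inequality to $w_s-\min_{\tau\le t}w_\tau$, with $s$ uniform in $\{1,\dots,t\}$. It shows that at least $\rho t$ slots $s\le t$ have $w_s\le\bar w(t)+\eta$.

Let $h=\lfloor\rho^2t/2\rfloor$. Discard the slots $s<\rho t/4$, the slots $s>t-h$, and the slots for which the variation of $w$ on $[s,s+h]$ exceeds $\eta$. This removes at most
$$\rho t/4+h+hVr\le3\rho t/4$$
slots, so some $s$ remains. The interval $H=[s,s+h]$ lies in $[\rho t/4,t]\subseteq[T_0,t]$, and $w\le\bar w(t)+2\eta$ throughout $H$.

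Every subinterval of $[T_0,t]$ of length $3\theta t$ contains the start of an inspection. So $H$ contains at least $h/(3\theta t)-O(1)=\Omega(r^2)$ complete inspections. Fix $i\ge2$. By (11), one of these inspections pulls arm $i$ fewer than $\ell$ times. It therefore ends with
$$\hat\mu_i\le\tilde\mu-5\eta\le\mu_1+\bar w(t)-2\eta .$$
All later inspections starting by slot $t$ are smooth. No run of arm $i$ is unfinished after slot $t$, because $a(t+1)=1$. The same bound thus holds for $\hat\mu_i(t)$. With (13), this proves the claim.

**Compensation.** A rough inspection starting in slot $s$ violates (12) for at most $4s/\rho$ values of $t$. Let $Q$ be the sum of $4s/\rho$ over all rough inspections. It depends only on $U$, and (9) gives
$$\mathbb EQ\le NVr\ell\cdot\frac8{\theta\rho}=O(r^9L).$$
By the claim and (11), at most $O(r^{14}L)+Q$ slots have a positive payment on $\mathcal E$. By (8), each payment is at most $\max_i\Delta_i+V+2\Xi_1$. Since $\Xi_1$ is independent of $U$, (7) shows that $\mathcal E$ contributes $O(r^{14}L)$ to $Com(T)$.

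Finally, $\Pr[\Xi_1>x]\le4Ne^{-x^2/2}$ for $x\ge2$. The contribution of $\mathcal E^c$ is therefore at most
$$T\big(O(L)\Pr[\mathcal E^c]+2\,\mathbb E(\Xi_1-L)^+\big)=o(L).\qquad\square$$

### C.1 Proof of Lemma 2

Within one round of step 1 or step 2, the average trends seen by two arms differ by at most the variation of $w$ in that round. These differences sum to at most $V$. In particular, for $i\ge2$,
$$\Pr[p=i]\le\exp\big(-(r\Delta_i-V)^2/(4r)\big)=o(1/r).$$

Condition on $p$, fix $i\ge2$ and write $\sigma=\sigma_{1i}\in[1,\sqrt2]$. While arms $1$ and $i$ are both active,
$$\big|Z_1(k)-Z_i(k)-k\Delta_i-\sigma W(k)\big|\le V,$$
where $W$ is a standard Gaussian random walk, defined for all $k$ from the variables $\xi$.

If arm $i$ causes the removal of arm 1 in round $k$, then
$$-W(k)>\sqrt{2(1+2/r)kL}-V\ge\sqrt{2(1+1/r)kL},$$
where we used $\sqrt L/r\to\infty$. So arm 1 is removed with probability at most $NrL\,T^{-1-1/r}=o(1/T)$.

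Fix $\varepsilon\in(0,1/2)$ and put $k_i=2\sigma^2L/((1-2\varepsilon)\Delta_i)^2$. For $k\ge k_i$,
$$\sigma\sqrt{2(1+2/r)kL}+V\le(1-\varepsilon)k\Delta_i .$$
Arms $1$ and $i$ can thus both survive such a round only if $\sigma W(k)\le-\varepsilon k\Delta_i$. This has probability at most $e^{-\varepsilon^2\Delta_i^2k/4}$. Taking $k=rL$ proves that $\Pr[i^*\ne1]=o(1/T)$.

Summing over $k$ shows that, given $p$, arm $i$ takes part in at most $k_i+O_\varepsilon(1)$ rounds in expectation. If $p=1$, it is pulled once per round and $\sigma^2=1+1/r$. The case $p\ne1$ contributes $o(1/r)\cdot O_\varepsilon(rL)=o(L)$ pulls, and step 1 contributes $r=o(L)$. Since $\varepsilon$ is arbitrary, the lemma follows. □

### C.2 Proof of Lemma 3

If no index above $k_0$ is diluting, then $n\le k_0+u$. Otherwise let $n'>k_0$ be the last diluting index. Define
$$M_k=\max_{j\le k}x_j,\qquad z_k=\frac{M_k-\bar x_k}{\delta}\ge0,\qquad\Psi_k=ke^{-z_k}.$$
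We always have $(k+1)z_{k+1}\ge kz_k$. By convexity of the exponential,
$$\Psi_{k+1}\le(k+1)e^{-kz_k/(k+1)}\le\Psi_k+1 .$$
If $k+1$ is diluting, then $z_{k+1}\ge z_k+1/(k+1)$, and so
$$\Psi_{k+1}\le\Psi_k\exp\Big(\frac1k-\frac1{k+1}\Big).$$
The product of these factors over $k\ge k_0$ is at most $e^{1/k_0}$, and $\Psi_{k_0}\le k_0$. Hence $\Psi_{n'-1}\le e^{1/k_0}(k_0+u')$, where $u'$ counts the non-diluting indices in $(k_0,n')$.

Since $n'$ is diluting,
$$\bar x_{n'-1}\ge x_{n'}+\delta\ge M_{n'-1}-D+\delta .$$
Thus $0\le z_{n'-1}\le D/\delta-1$, and
$$n'-1\le e^{1/k_0}e^{D/\delta-1}(k_0+u').$$
Index $1$ and the indices above $n'$ are non-diluting and are not counted in $u'$. So $n-n'+1\le u-u'$. Adding the last two inequalities proves the lemma. □

## D Proof of Theorem 4

The range of $R$ gives $T^{2/3}/\log T\le m\le T$. In particular, $P\le2m$.

**Regret.** For this paragraph, draw an independent noise variable for every slot and arm, which does not change the law of the process. The binary rewards offered to INF then form a random table fixed in advance. Its entries have means $\Phi(\mu_i+w_t-1/2)$, where $\Phi$ is the standard normal distribution function.

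The arguments lie in $[-3/2,3/2]$. In every slot, therefore, the mean entry of a best arm exceeds that of arm $i$ by at least $\Phi'(3/2)\Delta_i$. The entries of slot $t$ are independent of $a(t)$. Averaging Fact 1 over the table bounds the regret of step 2 by an absolute constant times $\sqrt{Nm}$.

Step 1 adds at most $Nn_0\le2\sqrt{Nm}$. So a period has regret at most $C_1\sqrt{Nm}$, with $C_1$ absolute. There are at most $2T/m$ periods, all with the same pulls. Taking $C=2C_1$ gives
$$Reg(T)\le CT\sqrt{N/m}\le R .$$

**Compensation.** Each arm is pulled equally often in every period. So $b_i(kP)$ is the unweighted mean of the $k$ per-period trend averages of arm $i$. In a given period, these averages for two arms differ by at most the variation of $w$ in that period. Hence $|b_i(kP)-b_j(kP)|\le V/k$.

The pulls in an unfinished period $k+1$ have weight at most $1/(k+1)$ in $b_i$, and move it by at most $V/(k+1)$. Thus, for $k\ge1$ and $kP\le t<(k+1)P$,
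$$\max_{i,j}|b_i(t)-b_j(t)|\le3V/k .$$
At these times every arm has at least $kn_0$ samples. Sum (8) over all slots and use (7), with $n=1$ in the first period and $n=kn_0$ afterwards:
$$Com(T)\le Reg(T)+P(V+4\sqrt N)+3VP(1+\log T)+8\sqrt{NPT/n_0}.$$
The last term is $O(m^{1/4}T^{1/2})=O(m(\log T)^{3/4})$. Since $N$ and $V$ are fixed, for large $T$ we get
$$Com(T)\le R+7Vm\log T .$$
Finally, $R\le NVT^2\log T/R^2$ by assumption, and $m\le2C^2NT^2/R^2$. The theorem follows with $C'=1+14C^2$. □
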